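\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eiw}{\mathrm{e}^{\mathrm{i}\omega}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\near}{\chi^{\mathrm{n}}}
\newcommand{\far}{\chi^{\mathrm{f}}}
\newcommand{\stmt}[1]{\medskip\noindent\textit{#1.}\\}
\newcommand{\proof}{\medskip\noindent\textit{Proof.}\\}
\newcommand{\qed}{\hfill\textit{Q.E.D.}\medskip}

\begin{document}

\title{Existence and Admissibility of the Bayesian Spectral Density \\ in the ARMA Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Asymptotic expansions indicate that superharmonic priors improve on the Jeffreys prior for estimating an ARMA$(p,q)$ spectral density.
We ask whether such an improvement ever holds at a fixed sample size.
Under the Kullback-Leibler loss, the Jeffreys estimator exists only when $p,q\le1$: the posterior is improper if $q\ge2$, and otherwise the estimate is identically infinite if $p\ge2$.
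For $q\le1$ it does exist under every $\alpha$-divergence with $\alpha<1$, including the log-spectral loss and the reversed Kullback-Leibler loss.
We prove that, for $n\ge3p+3$, it is admissible whenever it exists, with known or unknown innovation variance.
Thus there is no Stein effect at any order $p$, although the prior is flat in $\lfloor p/2\rfloor+1$ unbounded directions.
The estimators based on positive powers of Tanaka's superharmonic function are admissible as well.
\end{abstract}

\maketitle

\section{Introduction}

Consider the Bayesian estimation of the spectral density of a Gaussian ARMA$(p,q)$ process from $n$ consecutive observations.
The usual default is the Jeffreys prior $\pi_J$.
Extending Komaki's result on i.i.d.\ prediction~\cite{K06}, Tanaka and Komaki~\cite{TK} found, under regularity conditions, that passing from $\pi_J$ to $f\pi_J$ lowers the Kullback-Leibler risk by
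\begin{equation}
\frac1{n^2}\left\{\frac12|\nabla\log f|^2-\frac{\Delta f}{f}\right\}+O(n^{-5/2}), \label{eq:TK}
\end{equation}
where $\Delta$ is the Laplacian of the Fisher metric.
A positive superharmonic $f$ is therefore asymptotically preferable.
Such functions have since been constructed for AR$(2)$~\cite{TK08}, for AR$(p)$~\cite{T18}, and for complex-valued models~\cite{CM,OK}.
All these comparisons hold the parameter fixed while $n$ grows.

In the present paper we fix $n$ and ask whether the Jeffreys estimator can really be beaten.
We obtain the following complete answer for the losses $D_\alpha$ defined below, where $\alpha=1$ is the loss of~\cite{TK}.
\begin{center}
\begin{tabular}{l|c|c}
 & $\alpha=1$ & $\alpha<1$\\ \hline
$q\le1$, $p\le1$ & admissible & admissible\\
$q\le1$, $p\ge2$ & \ identically infinite\ \ & admissible\\
$q\ge2$ & improper posterior & \ improper posterior
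\end{tabular}
\end{center}
Admissibility is proved for all $n\ge3p+3$, and the divergences hold for all $n$.

\subsection{General setting}

Let $\chi(z)=\prod_{i=1}^p(z-z_i)$ and $\beta(z)=\prod_{j=1}^q(z-b_j)$ be coprime real polynomials with roots in the open unit disc, and let
\[
S(\omega|\theta)=\frac{\sigma^2}{2\pi}\left|\frac{\beta(\eiw)}{\chi(\eiw)}\right|^2,\qquad \theta=(\chi,\beta,s),\quad s=\log\sigma^2 .
\]
We observe $x=(x_1,\dots,x_n)\sim N(0,\Sigma_\theta)$ from the stationary process, with exact density $p_\theta(x)$.
The case of known variance is included throughout by replacing $\rmd s$ with a unit mass at $s=0$.

For a fixed $\alpha\le1$, the loss is Amari's divergence~\cite{Amari},
\[
D_\alpha(S\|T)=\int_{-\pi}^{\pi}\frac{\rmd\omega}{4\pi}\,\varphi_\alpha\!\left(\log\frac ST\right),\qquad
\varphi_\alpha(y)=\frac{\rme^{\alpha y}-1-\alpha y}{\alpha^2},\quad\varphi_0(y)=\frac{y^2}2 .
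\]
The value $\alpha=1$ gives the Kullback-Leibler loss of~\cite{K99,TK}, the value $\alpha=0$ gives the log-spectral loss, and $\alpha=-1$ gives the Kullback-Leibler loss with its arguments exchanged.
An estimator is any measurable $T(x,\omega)\in(0,\infty)$, and $R(\theta,T)$ is its risk.
It is admissible if no estimator has a risk that is nowhere larger and somewhere smaller.

\subsection{Bayesian framework}

For a prior $\pi$, write $m(x)=\int p_\theta(x)\pi(\rmd\theta)$, and let $P_x$ and $E_x$ denote posterior probability and expectation.
The Bayesian spectral density is
\[
\hat S_\pi=(E_xS^\alpha)^{1/\alpha}\quad(\alpha\neq0),\qquad \hat S_\pi=\exp E_x\log S\quad(\alpha=0).
\]
We say that it \textit{exists} if $m<\infty$ and $0<\hat S_\pi<\infty$ almost everywhere.
When the posterior expectations involved are finite, direct substitution gives, at each frequency,
\begin{equation}
E_x\varphi_\alpha\big(\log(S/T)\big)=E_x\varphi_\alpha\big(\log(S/\hat S_\pi)\big)+\varphi_\alpha\big(\log(\hat S_\pi/T)\big). \label{eq:pyth}
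\end{equation}

\subsection{Choice of the prior}

We treat the family
\[
\pi_\kappa=\psi^\kappa\pi_J,\qquad \psi=\prod_{i<j}(1-z_iz_j),\qquad\kappa\ge0 .
\]
Here $\pi_0=\pi_J$, and for AR$(p)$ the prior $\pi_1$ is Tanaka's superharmonic prior~\cite{T18}.

The Jeffreys prior is flat in $s$ and in one logarithmic coordinate for each pair of complex roots.
In location and scale problems, three flat directions usually bring inadmissibility.
This is so for the normal mean~\cite{Brown}, and for prediction in Gamma models~\cite{LK}.
One might thus expect a Stein effect for $p\ge4$.

It does not occur, for the following reason.
A pair of roots close to the unit circle produces a large sinusoid.
Changing its amplitude alters the estimate only in a narrow band of frequencies, so the loss hardly notices the corresponding direction.
The geometry is then that of a comb, on which the random walk is recurrent~\cite{WH}, rather than that of a lattice.
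We make this precise by Blyth's method~\cite{Blyth}, with cutoffs on widely separated scales.

\subsection{Construction}

Section II collects formulas for the prior and the process.
Section III proves the divergences (Theorem 1).
Section IV estimates the posterior uniformly up to the boundary of the model, and Section V applies these estimates to a Bayes risk difference.
Section VI proves admissibility (Theorem 2).
Three calculations are placed in the appendices.

\section{Preliminary}

\subsection{Notation and the Jeffreys prior}

Positive constants $c,C$ depend only on $p,q,n,\alpha,\kappa$ and may change from line to line.
Parameters with repeated roots form a null set and are ignored in integrals.
For a root $z$ we put $\varepsilon=1-|z|^2=\rme^{-\rho}$.

Let $\zeta_1,\dots,\zeta_{p+q}$ be all the roots of $\chi$ and $\beta$.
The Fisher metric has the classical entries $\pm1/(1-\zeta_i\zeta_j)$, with a minus sign between an AR root and an MA root, and $s$ is an orthogonal coordinate with constant metric.
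Cauchy's determinant gives
\begin{equation}
\pi_J(\rmd\theta)=\rmd s\,\prod_{i<j}\frac{|\zeta_i-\zeta_j|}{|1-\zeta_i\zeta_j|}\prod_i|1-\zeta_i^2|^{-1/2}\,\rmd\zeta , \label{eq:J}
\end{equation}
where $\rmd\zeta$ is length for each real root and twice the area for each root in the upper half plane.

Since $|\zeta-\zeta'|\le|1-\zeta\bar\zeta'|$, the factors linking two disjoint conjugation-invariant sets of roots have product at most one.
A conjugate pair with arguments $\pm\lambda$ contributes by itself $|\zeta-\bar\zeta|\,|1-\zeta^2|^{-1}\rmd\rho\,\rmd\lambda$.
Hence
\begin{equation}
\pi_\kappa\le C\nu,\qquad \nu=\rmd s\prod_{\rm real}\frac{\rmd\zeta}{\sqrt{1-\zeta^2}}\prod_{\rm pairs}\rmd\rho\,\rmd\lambda . \label{eq:nu}
\end{equation}
Given the infinite past, $x$ is an affine image of $n$ innovations under a unit triangular matrix with bounded entries.
Therefore
\begin{equation}
\Sigma_\theta\ge c\,\sigma^2I . \label{eq:low}
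\end{equation}

\subsection{Amplitudes and levels}

Except in Section III we assume $q\le1$ and $n\ge3p+3$.
Put $b=b_1$ if $q=1$, and $b=0$ if $q=0$.
Let $F$ be the forward shift, so that a polynomial $P(F)$ shortens a vector by $\deg P$ entries.
The vector $\be=\chi(F)x$ has entries $e_t=\eta_t-b\eta_{t-1}$, with $\eta_t$ i.i.d.\ $N(0,\sigma^2)$.

Let $\chi_i(z)=\chi(z)/(z-z_i)$, $y^{(i)}=\chi_i(F)x$ and $\xi_i=y^{(i)}_1$.
Then $y^{(i)}_{t+1}=z_iy^{(i)}_t+e_t$, and so $\xi_i=\eta_0+(z_i-b)\sum_{k\ge1}z_i^{k-1}\eta_{-k}$.
Thus
\begin{equation}
E_\theta\,\xi_i\bar\xi_j=\sigma^2\left\{1+\frac{(z_i-b)(\bar z_j-b)}{1-z_i\bar z_j}\right\},\qquad E_\theta\,\xi_ie_t=-b\sigma^2\,1(t=1). \label{eq:cov}
\end{equation}
By Lagrange interpolation, for $\deg P<p$ and $t\le n-p+1$,
\begin{equation}
(P(F)x)_t=\sum_iP(z_i)\,y^{(i)}_t/\chi_i(z_i). \label{eq:lag}
\end{equation}
Define the \textit{amplitude} $A_i=\xi_i/\chi_i(z_i)$.
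Its variance is
\[
v_i=E_\theta|A_i|^2=\sigma^2\big(1+|z_i-b|^2/\varepsilon_i\big)/|\chi_i(z_i)|^2 .
\]

A \textit{mode} is a root of $\chi$ in the open upper half plane, and its \textit{level} is $u=\log(4^pv)$.
Let $\sep(\theta)$ be the minimum of $1$, of all $|z_i-z_j|$ with $i\ne j$, and of $1-z_i^2$ over real roots.
For a mode, $|z_i-b|\ge\mathrm{Im}\,z_i$ and $|\chi_i(z_i)|\le2^{p-1}\mathrm{Im}\,z_i$.
Hence
\begin{equation}
s+\rho\le u\le s+\rho+C\log(2/\sep). \label{eq:level}
\end{equation}
Put $d=\lfloor p/2\rfloor$.
List the levels in decreasing order and pad the list with copies of $s$, obtaining $u_1\ge\dots\ge u_d\ge u_{d+1}=s$.

\subsection{Two indices of irregularity}

Let $\mathcal P$ be the compact set of real monic polynomials of degree $p$ with roots in the closed unit disc.
Put $\tau(x)=\min_{P\in\mathcal P}\|P(F)x\|$, and let $P^*$ be a measurable choice of minimizer.
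Define
\begin{align*}
\delta(x,\omega)&=\min\{|\sin\omega|,\ |P^*(\eiw)|\},\\
H(\theta,x)&=2+\frac1{\sep(\theta)}+x'\Sigma_\theta^{-1}x+\frac\sigma{\tau(x)}+\sum_{\rm modes}\frac{v_i}{|A_i|^2}.
\end{align*}
The first is small near a resonance of the data.
The second is large when $\theta$ is degenerate or explains $x$ badly.

Any linear form $Z$ in $x$ satisfies $|Z|^2\le(x'\Sigma_\theta^{-1}x)\,E_\theta|Z|^2$.
So $H\le h$ implies
\begin{equation}
\frac\sigma h\le\tau\le\|\be\|\le\sigma h^C,\qquad y^{(i)}_t=\xi_iz_i^{t-1}+O(\sigma h^C),\qquad|A_i|^2\le hv_i, \label{eq:reg}
\end{equation}
and also $|A_i|^2\ge v_i/h$ for modes.

Put $\ell=\log(S(\omega|\theta)/\tau^2)$.
We have $|\sin\omega|\le|\beta(\eiw)|\le2$.
By H\"older's inequality, small negative powers of $|P(\eiw)\sin\omega|$ are integrable uniformly in $P\in\mathcal P$.
Thus, for all small $c>0$,
\begin{equation}
\int\delta^{-c}\,\rmd\omega\le C,\qquad\int\rme^{c|\ell|}\,\rmd\omega\le CH^{2c}. \label{eq:ell}
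\end{equation}

\section{Divergence of the Bayesian Spectral Density}

\stmt{Theorem 1}
Let $n\ge1$ and let $x\in\mathbf R^n$ be arbitrary.

(a) If $q\ge2$, then $\int p_\theta(x)\pi_\kappa(\rmd\theta)=\infty$ for every $\kappa\ge0$.

(b) If $p\ge2$, then $\int S(\omega|\theta)p_\theta(x)\pi_J(\rmd\theta)=\infty$ whenever $0<|\omega|<\pi$.

\proof
Restrict $\sigma$ to $[1,2]$.
Let one conjugate pair $z,\bar z$ have $|z|>3/4$, with $\arg z$ in a compact subinterval of $(0,\pi)$.
Confine the other roots to fixed disjoint closed subintervals of $(-1/2,1/2)$.
The pair consists of MA roots in (a) and of AR roots in (b).
By (\ref{eq:J}), the prior density is at least $c/\varepsilon$, with area measure for $z$.
By (\ref{eq:low}), $p_\theta(x)\ge c_x(\det\Sigma_\theta)^{-1/2}$ for some $c_x>0$.

In (a), $S$ is bounded on this set, and so is $\det\Sigma_\theta$.
The integral of $1/\varepsilon$ diverges.

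In (b), choose the interval of arguments around $|\omega|$.
The variables $x_1,x_2$ have variance $O(1/\varepsilon)$, while the entries of $(F-z)(F-\bar z)x$ have bounded variance.
Together they are a unit triangular transform of $x$, so Hadamard's inequality gives $\det\Sigma_\theta\le C\varepsilon^{-2}$.
The product of prior and likelihood is therefore bounded below.
Finally $S\ge c\,|\rme^{\mathrm i|\omega|}-z|^{-2}$, whose area integral diverges at the boundary point $\rme^{\mathrm i|\omega|}$.
\qed

Thus, on the full parameter space, the benchmark in (\ref{eq:TK}) exists only if $p,q\le1$.
Any prior bounded below by a multiple of $\pi_J$ has the same defect.
This includes the superharmonic prior $(1+\psi)\pi_J$ for AR$(p)$, $p\ge2$.

The divergence also occurs in the complex AR$(1)$ model, contrary to the existence statement in~\cite{OK}.
There the Jeffreys prior is $(1-|z|^2)^{-1}$, and the likelihood is $1-|z|^2$ times a factor bounded below, so the same area integral appears.
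None of this concerns the local calculation behind (\ref{eq:TK}), since the divergence comes entirely from the boundary.

\section{Estimates of the Posterior Distribution}

From now on $\pi=\pi_\kappa$, $\hat S=\hat S_\pi$ and $\mu(\rmd\theta,\rmd x)=\pi(\rmd\theta)p_\theta(x)\rmd x$.
We assume that Theorem 1 does not apply, that is,
\begin{equation}
q\le1,\quad\text{and at least one of}\quad p\le1,\quad\alpha<1,\quad\kappa>0\quad\text{holds}. \label{eq:A}
\end{equation}
For a large number $L$, define the cutoff
\[
\Phi(\theta)=\exp\Big(-\sum_{j=1}^{d+1}\frac{|u_j|}{M_j}\Big),\qquad M_j=L^{(d+5)2^{j-1}} .
\]
It increases to $1$ as $L\to\infty$.
With $M=(d+1)M_{d+1}$, the first inequality in (\ref{eq:level}) gives
\begin{equation}
\Phi\le\Phi_0:=\exp\Big\{-\Big(|s|+\sum_{\rm modes}\rho_i\Big)\Big/M\Big\},\qquad\int\Phi_0\,\rmd\nu\le L^C. \label{eq:phi0}
\end{equation}
Let $g=\rme^{\alpha\ell}$ if $\alpha\ne0$.
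If $\alpha=0$, let $g$ be either of $1+\ell^+$ and $1+\ell^-$.

\subsection{Moments}

\stmt{Lemma 1}
There is $r>1$ such that
\[
\int\Phi H^{1/4}\rmd\mu\le L^C,\qquad\iint\Phi\,g^r\delta^C\,\rmd\mu\,\rmd\omega\le L^C .
\]

\proof
The $1/4$th powers of the last three terms of $H$ have $E_\theta$-expectations bounded uniformly in $\theta$.
The quadratic form is chi-squared, and $\sigma/\tau$ is treated in Appendix A.
One of $\mathrm{Re}\,A_i$ and $\mathrm{Im}\,A_i$ is Gaussian with variance at least $v_i/2$.

It remains to integrate $\sep^{-1/4}$ against $\Phi_0\nu$, one term at a time.
For a real root $z$, both $(1-z^2)^{-1/4}$ and $|z-z_j|^{-1/4}$ have bounded integrals against $(1-z^2)^{-1/2}\rmd z$.
For a nonreal root, use $|z-\bar z|=2|z\sin\arg z|$ and $|z-z_j|\ge|z\sin(\arg z-\arg z_j)|$, and integrate over the argument first.
This proves the first bound.

For $\alpha=0$, the second bound with $r=2$ follows from the first and (\ref{eq:ell}).
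For $\alpha<0$, it follows with $r=2$ from $g\le C(\|\be\|/\sigma\delta)^{2|\alpha|}$ and (\ref{eq:phi0}).
The case $\alpha>0$ is proved in Appendix B.
\qed

\subsection{Identification of the levels}

Two parameters that both explain the data must agree on its large sinusoids.

\stmt{Lemma 2}
Suppose $H(\theta,x)\le h$ and $H(\theta',x)\le h$.
There is a constant $C_0$ such that the following hold.

(a) Each mode $z$ of $\theta$ with $\varepsilon\le h^{-C_0}$ has a partner $z'$ among the modes of $\theta'$, with
\[
|z-z'|+|A'/A-1|\le h^C\varepsilon^{1/2},\qquad|u'-u|\le C\log h .
\]
Distinct modes have distinct partners.
Moreover $|P^*(z)|\le h^C\varepsilon^{1/2}$.

(b) $|u_j-u_j'|\le C\log h$ for $j=1,\dots,d+1$.

\proof
By (\ref{eq:reg}), $|s-s'|\le C\log h$.
Let $z=z_i$, and let $P$ be either $\chi'$, the AR polynomial of $\theta'$, or $P^*$.
In both cases $\|P(F)x\|\le\sigma h^C$.
Compute the first entry of $P(F)\chi_i(F)x$ in two ways, using (\ref{eq:reg}).
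This gives $P(z)\xi_i=O(\sigma h^C)$.
Since $|\xi_i|\ge\sigma h^{-C}\varepsilon^{-1/2}$, we get $|P(z)|\le h^C\varepsilon^{1/2}$.

Let $z'=z'_j$ be the root of $\chi'$ nearest to $z$.
Its other roots are at distance at least $1/(2h)$ from $z$, so $|z-z'|\le h^C\varepsilon^{1/2}$.
For large $C_0$ this is less than $1/(2h)\le\mathrm{Im}\,z$.
Hence $z'$ is a mode, and partners are distinct.

Next compute the first entry of $\chi'_j(F)\chi_i(F)x$ in two ways:
\[
\chi'_j(z)\chi_i(z)A=\chi_i(z')\chi'_j(z')A'+O(\sigma h^C).
\]
The coefficients of $A$ and $A'$ have modulus at least $h^{-C}$ and differ by $O(|z-z'|)$.
This gives the bound on $A'/A$.
The bound on $u'-u$ follows because $v/|A|^2$ and $v'/|A'|^2$ lie in $[1/h,h]$.

For (b), suppose first that $u_j-s$ exceeds a large enough multiple of $\log h$.
By (\ref{eq:level}), the $j$ highest modes then have partners, so $u_j'\ge u_j-C\log h$.
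Otherwise $u_j'\ge s'\ge u_j-C\log h$.
Now exchange $\theta$ and $\theta'$.
\qed

\subsection{The posterior and its tilt}

For almost every $x$, choose $\theta^*(x)$ measurably with $H(\theta^*,x)\le2\inf_\theta H(\theta,x)$.
This can be done within a countable dense set, as $H$ is continuous where it is finite.
Stars will refer to $\theta^*$; in particular $\Phi^*=\Phi(\theta^*)$.
By Lemma 2(b),
\begin{equation}
H^{-\gamma}\le\Phi(\theta)/\Phi^*\le H^\gamma,\qquad\gamma=C/M_1. \label{eq:temper}
\end{equation}
For large $L$, Lemma 1 now gives $\int\Phi^*H^{1/8}\rmd\mu\le L^C$.
In particular, $m(x)<\infty$ almost everywhere.

Fix $r_1\in(1,r)$ and put
\begin{gather*}
W(x,\omega)=\delta^{-1}+E_xH^{1/8}+E_xg^{r_1}+\exp E_x|\ell|,\\
E^g_x[\,\cdot\,]=E_x[g\,\cdot\,]/E_xg,\qquad a=E_x\Phi,\qquad a_g=E^g_x\Phi .
\end{gather*}

\stmt{Lemma 3}
There are $c_0,c_1>0$ such that, for large $L$,
\begin{gather}
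\iint m\,\Phi^*W^{c_0}\,\rmd x\,\rmd\omega\le L^C, \label{eq:W}\\
E_xH^{c_1}+E_x^gH^{c_1}\le W^C,\qquad|\log(a/\Phi^*)|+|\log(a_g/\Phi^*)|\le C\gamma\log W. \label{eq:crude}
\end{gather}
In particular $W<\infty$ almost everywhere, and $\hat S$ exists.

\proof
For the first, second and fourth terms of $W$, (\ref{eq:W}) follows from $\int\Phi^*H^{1/8}\rmd\mu\le L^C$, from (\ref{eq:ell}), and from Jensen's inequality.
For the third, Young's inequality gives $g^{r_1}H^\gamma\le g^r+H^{1/4}$ for large $L$.
Hence $\iint m\Phi^*\delta^CE_xg^{r_1}\le L^C$ by Lemma 1 and (\ref{eq:temper}).
Now use
\[
(E_xg^{r_1})^{c_0}\le\delta^CE_xg^{r_1}+\delta^{-Cc_0/(1-c_0)}
\]
and (\ref{eq:ell}), with $c_0$ small.

Jensen's inequality gives $E_xg\ge W^{-|\alpha|}$.
With $c_1=(1-1/r_1)/8$, H\"older's inequality then gives $E^g_xH^{c_1}\le W^{|\alpha|+1}$, and clearly $E_xH^{c_1}\le W$.
The last bound follows from these, (\ref{eq:temper}) and Jensen's inequality.
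\qed

\section{Evaluation of the Bayes Risk Difference}

\subsection{Decoupling of the large sinusoids}

The bound on $a_g/a$ in (\ref{eq:crude}) involves the smallest scale $M_1$, which is too weak.
The next lemma shows that the levels of large sinusoids drop out of this ratio.

\stmt{Lemma 4}
For large $L$, there are disjoint measurable sets $X_0,\dots,X_d$ of data such that
\[
\int_{X_k}m\,\Phi^*\rmd x\le CL^dM_1\cdots M_{k+1},
\]
and such that, whenever $W(x,\omega)\le\rme^L$, the point $x$ lies in some $X_k$ and
\[
|\log(a_g/a)|\le CL/M_{k+1}.
\]

\proof
Put $h=\rme^{C_1L}$ and $G=G_x=\{\theta:H(\theta,x)\le h\}$.
By (\ref{eq:crude}), and since $H^*\le2W^8$, we can fix $C_1$ so that $W\le\rme^L$ implies
\begin{equation}
\theta^*\in G,\qquad\delta\ge1/h,\qquad E_x[H^{c_1/2}1_{G^c}]+E^g_x[H^{c_1/2}1_{G^c}]\le\rme^{-L}. \label{eq:tail}
\end{equation}

\textit{Step 1: the sets $X_k$.}
Let $N$ be a large constant, fixed in Appendix C.
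Consider those $x$ with $\theta^*\in G$ and $P_x(G)\ge1/2$.
Among the intervals $[iN\log h,(i+1)N\log h)$, $i=1,\dots,d+1$, take the first that contains none of the numbers $u_j^*-s^*$.
Put $x\in X_k$ if exactly $k$ of these numbers lie above it.

By Lemma 2(b), every $\theta\in G$ has $u_{k+1}-s\le CL$.
It also has $\sep\ge1/h$, and $\Phi^*\le2\Phi$ by (\ref{eq:temper}).
Therefore
\[
\int_{X_k}m\Phi^*\rmd x\le C\int\Phi\,1(\sep\ge1/h,\ u_{k+1}-s\le CL)\,\rmd\nu .
\]
On this domain each level equals $s+\rho+O(L)$, by (\ref{eq:level}).
Fix the ranking of the modes.
For the mode of rank $j\le k$, integration over $\rho$ gives at most $CM_j$.
Every other mode has $\rho\le CL$.
Finally, the factor $\exp(-|u_{k+1}|/M_{k+1})\le C\exp(-|s|/M_{k+1})$ integrates over $s$ to at most $CM_{k+1}$.
This proves the first assertion.

\textit{Step 2: a product set.}
Suppose now $W(x,\omega)\le\rme^L$ and $x\in X_k$.
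For $\theta\in G$, call its $k$ highest modes, and their conjugates, \textit{loud}.
By Lemma 2 and the gap of Step 1, for large $N$ the loud modes are exactly the partners of the $k$ highest modes of $\theta^*$.
We label them accordingly.
By (\ref{eq:level}) they have $\varepsilon_j\le h^{-N}$.

Write $\theta=(\vartheta,\rho_1,\dots,\rho_k)$, where $\vartheta$ consists of $s$, $b$, the other roots, and the arguments of the loud modes.
Let $v_j^0(\vartheta)$ be the limit of $\varepsilon_jv_j$ as all loud roots move radially to the unit circle.
Replace $\rho_j$ by the translated coordinate
\[
w_j=\rho_j+\log v_j^0(\vartheta)-\log|A_j^*|^2 .
\]
Let $\tilde G$ be the set of $(\vartheta,w)$ such that $\vartheta$ occurs in $G$ and all $|w_j|\le2\log h$.
Appendix C proves three facts.
\begin{enumerate}
\item[(i)] $G\subset\tilde G$. On $\tilde G$, the level of the $j$th loud mode is $w_j+\log(4^p|A_j^*|^2)+O(1/h)$. The other levels depend only on $\vartheta$, up to $O(1/h)$.
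\item[(ii)] On $\tilde G$, the posterior density is a function of $\vartheta$ times
\[
\{1+O(1/h)\}\prod_{j\le k}\exp\{-(1+\kappa)w_j-\rme^{-w_j}\}.
\]
\item[(iii)] On $\tilde G$, $g$ is a function of $\vartheta$ times $1+O(1/h)$.
\end{enumerate}
For $k=0$ we have $\tilde G=G$, and these facts are trivial.

\textit{Step 3: conclusion.}
By (ii) and (iii), conditionally on $\tilde G$, the vector $w$ has the same law under the posterior and under its tilt, up to a factor $1+O(1/h)$.
By (i) and Lemma 2, the loud levels remain the $k$ highest on $\tilde G$, and $u_j=u_j^*+O(L)$ for all $j$.
Consequently, on $\tilde G$,
\[
\Phi/\Phi^*=\Psi(w)+O(L/M_{k+1}),
\]
where $\Psi$ comes from the first $k$ factors of $\Phi$, does not involve $\vartheta$, and lies in $[1/2,2]$.
By (\ref{eq:temper}) and (\ref{eq:tail}), the complement of $\tilde G$ contributes $O(\rme^{-L})$ to the mass and to the mean of $\Phi/\Phi^*$, under both measures.
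So $a/\Phi^*$ and $a_g/\Phi^*$ are both within $O(L/M_{k+1})$ of the same number in $[1/2,2]$.
\qed

\subsection{Vanishing of the Bayes risk difference}

Let $\hat S_L$ be the Bayesian spectral density of the finite prior $\Phi\pi$, and put
\[
B_L=\int m\,a\,D_\alpha(\hat S_L\|\hat S)\,\rmd x .
\]

\stmt{Proposition 1}
For large $L$, $\int\Phi R(\theta,\hat S)\,\rmd\pi<\infty$ and $B_L=O(1/L)$.

\proof
Since $|\log(\hat S/\tau^2)|\le C\log W$, we have
\[
E_x\big[\Phi\,\varphi_\alpha(\log(S/\hat S))\big]\le C\big\{a_g+E_x[\Phi\ell^2]+a(\log W)^2\big\}.
\]
The right side is integrable against $m\,\rmd x\,\rmd\omega$ by Lemma 1, Lemma 3 and (\ref{eq:ell}).
This proves the first claim.

If $\alpha\ne0$, then $(\hat S_L/\hat S)^\alpha=a_g/a$.
If $\alpha=0$, then $\log(\hat S_L/\hat S)$ is the difference of the two values of $(E_xg)(a_g/a-1)$, and $E_xg\le C\log W$.
In either case (\ref{eq:crude}) gives
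\[
B_L\le C\sum_g\iint m\,\Phi^*W^{C\gamma}(\log W)^2\,\{\log(a_g/a)\}^2\,\rmd x\,\rmd\omega ,
\]
where the sum has one or two terms.

Where $W>\rme^L$, the integrand is at most $Cm\Phi^*W^{c_0/2}$ by (\ref{eq:crude}).
By (\ref{eq:W}), this region contributes at most $L^C\rme^{-c_0L/2}$.
Where $W\le\rme^L$, Lemma 4 bounds the contribution by
\[
CL^2\sum_{k=0}^d\frac{L^2}{M_{k+1}^2}\,L^dM_1\cdots M_{k+1}
=CL^{d+4}\sum_{k=0}^d\frac{M_1\cdots M_k}{M_{k+1}} .
\]
Each ratio in the last sum equals $L^{-(d+5)}$.
\qed

\section{Comparison between $\hat S_{\pi_\kappa}$ and an Arbitrary Estimator}

Let $T$ be any estimator.
Apply (\ref{eq:pyth}) for the prior $\Phi\pi$, once to $T$ and once to $\hat S$, and subtract.
Writing $\Gamma(\theta)=R(\theta,T)-R(\theta,\hat S)$, which is well defined $\pi$-almost everywhere by Proposition 1, we obtain
\[
\int\Phi\,\Gamma^+\rmd\pi=\int\Phi\,\Gamma^-\rmd\pi+\int m\,a\,D_\alpha(\hat S_L\|T)\,\rmd x-B_L .
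\]
Let $L\to\infty$.
Then $\Phi\uparrow1$, so $a\to1$ and $\hat S_L\to\hat S$ almost everywhere.
Monotone convergence, Fatou's lemma and Proposition 1 give inequality (\ref{eq:main}) below.

If $T$ has nowhere larger risk than $\hat S$, the left side of (\ref{eq:main}) is zero.
Then $T=\hat S$ almost everywhere, and the two risks agree at every $\theta$.
Together with Lemma 3, this proves the main theorem.

\stmt{Theorem 2}
Let $\alpha\le1$, $\kappa\ge0$ and $n\ge3p+3$, with the innovation variance known or unknown.
Suppose that $q\le1$, and that $p\le1$ or $\alpha<1$ or $\kappa>0$.
Then $\hat S=\hat S_{\pi_\kappa}$ exists and is admissible under $D_\alpha$.
Moreover, every estimator $T$ satisfies
\begin{equation}
\int\{R(\theta,T)-R(\theta,\hat S)\}^+\rmd\pi_\kappa\ \ge\ \int\{R(\theta,\hat S)-R(\theta,T)\}^+\rmd\pi_\kappa+\int m\,D_\alpha(\hat S\|T)\,\rmd x . \label{eq:main}
\end{equation}
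In all remaining cases $\hat S_{\pi_\kappa}$ does not exist, by Theorem 1.

\medskip
Inequality (\ref{eq:main}) says that whatever a competitor gains on one part of the model, it loses at least as much on the rest.

The theorem also bears on (\ref{eq:TK}) in cases where both estimators exist.
Take AR$(p)$ with $p\ge2$ and $\alpha=1$.
For $f=\psi^\kappa$, the bracket in (\ref{eq:TK}) equals
\[
-\kappa\,\Delta\psi/\psi+\kappa(1-\kappa/2)|\nabla\log\psi|^2 .
\]
Since $\Delta\psi\le0$~\cite{T18}, this increases with $\kappa\in[0,1]$ at every parameter value.
The expansion therefore ranks Tanaka's prior $\pi_1$ above every $\pi_\kappa$ with $0<\kappa<1$.
By Theorem 2, $\pi_1$ dominates none of them at any sample size $n\ge3p+3$.

\section{Summary}

For every order $(p,q)$, every loss $D_\alpha$ with $\alpha\le1$, and every $n\ge3p+3$, the Jeffreys Bayesian spectral density either fails to exist or is admissible.
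Under the Kullback-Leibler loss it exists only when $p,q\le1$.
For AR$(p)$, Tanaka's prior removes the divergence and gives an admissible estimator.
This is a finite-sample reason to use it that does not depend on the expansion (\ref{eq:TK}).

We do not claim that the threshold $3p+3$ is optimal.
Lemma 2 needs enough observations to identify the large sinusoids, and admissibility for shorter series remains open.

\appendix

\section{Negative Moments of $\tau$}

Define $\tau(\be)$ by the same minimization, applied to the vector $\be$ of length $n-p$.
Since $P(F)\be=\chi(F)P(F)x$, we have $\tau(x)\ge2^{-p}\tau(\be)$.

Let $K\ge1$ and $0<t\le1$.
Cover $\mathcal P$ by $C(K/t)^p$ balls of radius $t/K$ in coefficient space.
If $v\in\mathbf R^{n-p}$ has $\|v\|\le K$ and $\tau(v)\le t$, then $\|P(F)v\|\le Ct$ for one of the centres $P$.
The map $v\mapsto(v_1,\dots,v_p,P(F)v)$ preserves volume.
So these $v$ occupy volume at most $C(K/t)^pK^pt^{n-2p}$.

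The density of $\be/\sigma$ is at most $C\exp(-\|v\|^2/8)$.
Summing over the shells $K-1<\|v\|\le K$ gives $P_\theta(\tau(\be)\le t\sigma)\le Ct^{n-3p}$.
Hence all moments of $\sigma/\tau(\be)$ of order less than $3$ are bounded uniformly in $\theta$.

\section{Moments of the Tilt for $\alpha>0$}

By (\ref{eq:A}), choose $r>1$ with $2\alpha r<3$ and, if $p\ge2$, with $2\alpha r<2+\kappa/p$.
We show, for each $\omega$ and $0<\delta_0\le|\sin\omega|$, that
\begin{equation}
\int\Phi\,g^r\,1(\delta\ge\delta_0)\,\rmd\mu\le L^C\delta_0^{-C}. \label{eq:B}
\end{equation}
Summation over dyadic ranges of $\delta$ then completes Lemma 1.

Call a root of $\chi$ \textit{near} if it lies within $c\delta_0$ of $\rme^{\pm\mathrm i\omega}$.
For small $c$, near roots have $|\mathrm{Im}\,z|\ge\delta_0/2$.
On the event $\delta\ge\delta_0$ they also have $|P^*(z)|\ge\delta_0/2$.
Factor $\chi=\near\far$ into near and far roots, and let $l=\deg\near$.
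Then $|\far(\eiw)|\ge(c\delta_0)^p$, so
\[
g\le C\delta_0^{-C}\,(\sigma/\tau(\be))^{2\alpha}\,|\near(\eiw)|^{-2\alpha}.
\]
If $l=0$, as is always the case when $p\le1$, Appendix A and (\ref{eq:phi0}) suffice.
Assume $l\ge2$.

\textit{The near roots must have small amplitude.}
On the event $\delta\ge\delta_0$, the resultant of $P^*$ and $\near$ has modulus at least $(\delta_0/2)^l$.
So $UP^*+V\near=1$ with $\deg U<l$, $\deg V<p$ and coefficients $O(\delta_0^{-p})$.
Apply this identity to $y=\far(F)x$.
For $t\le l$,
\[
y_t=\big(U(F)\far(F)P^*(F)x\big)_t+(V(F)\be)_t=O(\delta_0^{-p}\|\be\|),
\]
because $\|P^*(F)x\|=\tau\le\|\be\|$.

\textit{This is unlikely.}
Write $y_t=y^0_t-by^0_{t-1}$, where $y^0$ is the stationary solution of $\near(F)y^0=\eta$.
The vector $(y^0_0,\dots,y^0_{l-1})$ is independent of $\eta_0,\eta_1,\dots$, hence of $\be$.
Its covariance has determinant $\sigma^{2l}J^2$, where
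\[
J=\prod_{i,j\ \rm near}|1-z_iz_j|^{-1/2}.
\]
This classical formula also follows from (\ref{eq:cov}) and Cauchy's determinant.

The vector $(y_1,\dots,y_l)$ is the image of $(y^0_0,\dots,y^0_{l-1})$ under the companion matrix of $\near$ minus $bI$, plus $(0,\dots,0,\eta_0)$.
That matrix has determinant $\pm\near(b)$, of modulus at least $(\delta_0/2)^l$.
So, given $\be$, the density of $(y_1,\dots,y_l)$ is at most $C\delta_0^{-p}\sigma^{-l}J^{-1}$.
It follows that
\[
P_\theta(\delta\ge\delta_0\mid\be)\le C\delta_0^{-C}(\|\be\|/\sigma)^l\,J^{-1}.
\]
Appendix A and H\"older's inequality now give
\[
E_\theta[g^r1(\delta\ge\delta_0)]\le C\delta_0^{-C}J^{-1}|\near(\eiw)|^{-2\alpha r}.
\]

\textit{Integration over $\theta$.}
By (\ref{eq:J}), $\pi_J$ is at most $CJ\,\rmd\near$ times the measure $\nu$ for the remaining parameters.
Here $\rmd\near$ is Lebesgue measure on the coefficients of $\near$.
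If $z$ is the near root closest to $\eiw$, then
\[
\psi\le C(1-|z|^2)\le C|\eiw-z|\le C|\near(\eiw)|^{1/p}.
\]
The factors $J$ cancel, and the remaining parameters contribute at most $L^C$ by (\ref{eq:phi0}).
We are left with the integral of $|\near(\eiw)|^{\kappa/p-2\alpha r}$ over a bounded set of coefficients.
The map from the two lowest coefficients to $\near(\eiw)\in\mathbf C$ has Jacobian $|\sin\omega|$, and the exponent exceeds $-2$.
The integral is thus at most $C/\delta_0$, which proves (\ref{eq:B}).

\section{Factorization of the Posterior}

We prove facts (i)--(iii) of Lemma 4 for $k\ge1$.
Fix $\theta\in G$, and let $\varepsilon\le h^{-N}$ be the largest $\varepsilon_j$ among its loud modes.
Write $o$ for any quantity that is $O(h^C\varepsilon^{1/2})$ with $C$ independent of $N$.
At the end we fix $N$ so large that $o=O(1/h)$.

\subsection{Levels}

The formula for $v_j$ gives $\varepsilon_jv_j=v_j^0(1+o)$, and Lemma 2(a) gives $A_j=A_j^*(1+o)$.
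Hence
\begin{equation}
v_j=|A_j^*|^2\rme^{w_j}(1+o). \label{eq:vw}
\end{equation}
As $v_j/|A_j|^2\in[1/h,h]$, we get $|w_j|\le2\log h$.
So $G\subset\tilde G$.

Let $\tilde\theta\in\tilde G$ have the same $\vartheta$ as $\theta$.
Then $\tilde\varepsilon_j/\varepsilon_j\in[h^{-4},h^4]$, so each loud root moves by $O(h^4\varepsilon_j)$.
All distances between roots of $\chi$, and from loud roots to $b$, are at least $1/(2h)$.
They therefore change by factors $1+o$.
Thus (\ref{eq:vw}) holds for $\tilde\theta$ too, and the other levels change by $o$.
This proves (i).
The loud modes of $\tilde\theta$ are still the only roots within $1/(4h)$ of those of $\theta^*$, so $(\vartheta,w)$ are one-to-one coordinates on $\tilde G$.

\subsection{Likelihood and prior}

A loud root has $|y_t^{(i)}|\le\sigma h^C\varepsilon_i^{-1/2}$.
Any other root has $\varepsilon_i\ge h^{-C}\varepsilon$, by the ordering of the levels or by $\sep\ge1/h$, and hence $|\xi_i|\le\sigma h^C\varepsilon^{-1/2}$.
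Apply (\ref{eq:lag}) to $P=\tilde\chi-\chi$ and to $P=\tilde\chi_j$.
The values $\tilde\chi(z_i)$, and $\tilde\chi_j(z_i)$ for $i\ne j$, are $O(h^C\varepsilon_i)$ if $z_i$ is loud and zero otherwise.
Also $\tilde\chi_j(z_j)=\chi_j(z_j)+O(h^C\varepsilon)$.
We obtain
\begin{equation}
\tilde A_j=A_j(1+o)\ \ \text{for loud }j,\qquad\tilde Y=Y+o, \label{eq:move}
\end{equation}
where $Y$ is the real vector formed by $\be/\sigma$ and the non-loud $\xi_i/\sigma$.

The map $x\mapsto(A_1,\dots,A_k,Y)$ is a real linear bijection.
Its Jacobian is a constant times a power of $\sigma$ and powers of the distances $|z_i-z_j|$.
It therefore changes by a factor $1+o$ between $\theta$ and $\tilde\theta$.

By (\ref{eq:cov}), the covariance $V$ of $Y$ depends on $\vartheta$ only.
By (\ref{eq:lag}), the inverse of $x\mapsto(\xi,\be)$ has norm at most $h^C$.
With (\ref{eq:low}), this gives $V\ge h^{-C}I$.
Moreover $Y'V^{-1}Y\le x'\Sigma_\theta^{-1}x\le h$, so (\ref{eq:move}) changes this quadratic form by $o$.

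For $i\ne j$ we have $|1-z_i\bar z_j|\ge|z_i-z_j|$, so (\ref{eq:cov}) gives $E_\theta\,\xi_i\bar\xi_j=O(\sigma^2h)$.
This includes $E_\theta\,\xi_j^2$ for a mode.
Consequently the covariance of $(A_1/\sqrt{v_1},\dots,A_k/\sqrt{v_k},Y)$ differs by $o$ from that of $k$ independent standard circular complex normals and an independent $N(0,V)$ vector.
The same holds under $\tilde\theta$.
The inverse covariances and the quadratic forms involved are at most $h^C$.
So, under either parameter, the density at the observed point is $1+o$ times
\[
N(Y;0,V)\prod_{j\le k}\frac1{\pi v_j}\exp(-|A_j|^2/v_j).
\]
By (\ref{eq:vw}) and (\ref{eq:move}),
\[
\frac{p_{\tilde\theta}(x)}{p_\theta(x)}=(1+o)\prod_{j\le k}\frac{\exp(-\tilde w_j-\rme^{-\tilde w_j})}{\exp(-w_j-\rme^{-w_j})}.
\]

In (\ref{eq:J}) and in $\psi$, every factor involving a loud root, other than $\varepsilon_j$ itself, has modulus at least $1/(2h)$.
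Each such factor changes by $1+o$.
The factor $1/\varepsilon_j$ in (\ref{eq:J}) is absorbed in $\rmd\rho_j$.
The factor $\varepsilon_j^\kappa$ in $\psi^\kappa$ is $\rme^{-\kappa w_j}$ times a function of $\vartheta$.
This proves (ii).

\subsection{The tilt}

By Lemma 2(a), $P^*(z_j)=o$ at each loud root, whereas $|P^*(\eiw)|\ge1/h$ by (\ref{eq:tail}).
Since $P^*$ has bounded coefficients, $|\eiw-z_j|\ge c/h$.
Hence $S(\omega|\tilde\theta)=S(\omega|\theta)(1+o)$.
So $\ell$ changes by $o$, and $g$ by a factor $1+o$.
This proves (iii).

\end{document}
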